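# The sharp constant for strong uniform estimation of a Hölder copula density, attained adaptively for non-integer smoothness t ≥ d/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic constant, in probability and almost surely, for estimating in supremum norm a copula density on $[0,1]^d$ that lies in a Hölder ball of order $t>0$ and radius $L$. The constant is attained from the ranks alone, and it is determined by the edges of the cube. Our main result is that one estimator, which knows neither $t$ nor $L$, attains it for all $L$ and all non-integer $t\ge d/2$. The same estimator attains the best local constant on every box and near every density. These results also hold for ordinary densities on the cube, including $d=1$. For small $t$, no estimator attains the local constants on both balls of radii $L$ and $L/100$. The estimator is a theoretical construction, and we give no algorithm for it.

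## 1. Introduction

Let $(X_1,\dots,X_d)$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$. Its copula is the distribution function of $U=(F_1(X_1),\dots,F_d(X_d))$. The density $c$ of $U$, when it exists, is the copula density. Since the margins are unknown, $c$ is estimated from the ranks of the observations.

Much work on this problem concerns the boundary of the cube. Reflection was used in [13], a probit transformation in [11], and wavelets in [12] and [1]. Following [14], Seck and Mamane [21] studied the almost sure supremum norm error of the rank-based linear wavelet estimator. Their aims were to remove boundary effects and to reach the optimal rate $(\log n/n)^{t/(2t+d)}$ over Hölder balls. Their resolution level depends on $t$, and their bound on the effect of the ranks is an unquantified $o(1)$. This leaves open the smallest possible almost sure error, and the price of the boundary, of the ranks and of unknown smoothness.

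For direct observations and a known Hölder ball, the exact constant in supremum norm is due to Korostelev [17] and Donoho [8] in Gaussian models, and to Korostelev and Nussbaum [18] for univariate densities. Bertin [2] treated multivariate white noise with exponents at most one. When the ball is unknown, the optimal rate is still attainable [15, 20]. In quadratic loss even the constant is attainable, by the theorem of Efromovich and Pinsker [10]. We know of no such theorem for Hölder balls in supremum norm. There, for risks defined by a power of the loss, adaptation is known to inflate the constant; see [19, 22, 3].

Our goal is to settle these questions for convergence in probability and almost sure convergence. We prove the following.

1. For every $t>0$ we find the exact constant. The ranks cost nothing. Including the boundary multiplies the required sample size by at least $2^{d-1}/d$, and it is free only when $d=2$ and $t\le1$.
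2. For $t\ge d/2$, not knowing $L$ costs nothing. Over the non-integer $t\ge d/2$, not knowing $t$ costs nothing either.
3. For small $t$, adaptation to $L$ with the exact local constants is impossible.

The second result rests on one observation. The largest noise met by a given local shape of $c$ depends on how often that shape occurs. A rare shape meets little noise. A frequent shape meets large noise in every direction, so the data reveal it unless it is close to a smoother shape. Clarkson's inequality balances these two cases when $t\ge d/2$.

We borrow the use of an extremal problem from [8], simultaneous constraints on local residuals from [9], and the intersection of intervals from [16]. Proposition 3.1 is a relative of the functional laws in [6, 23].

Section 2 introduces the extremal problem and the estimator. Section 3 gives the results and proves the upper bound. Appendix A recalls some tools, Appendix B proves Proposition 3.1, and Appendix C proves the lower bounds.

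## 2. Extremal problem and Estimation procedure

Let $I=[0,1]$. Write $t=N+\alpha$, with $N\ge0$ an integer and $0<\alpha\le1$. With $|\cdot|$ the Euclidean norm, put
$$|f|_{t}=|f|_{t,\Omega}=\max_{|\nu|=N}\ \sup_{x\ne y\in\Omega}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^\alpha}.$$
Let $\mathcal C(t,L)$ be the set of copula densities with $|c|_{t,I^d}\le L$, and set
$$\theta=\frac{2t}{2t+d},\qquad \psi_n(t,L)=L^{1-\theta}\Big(\frac{2\log n}{(2t+d)\,n}\Big)^{\theta/2}.$$
Taylor's formula and the equivalence of norms on polynomials give, on a cube of side one,
$$\max_{|\nu|\le N}\|\partial^\nu f\|_\infty\le C(\|f\|_1+|f|_t).\tag{1}$$
In particular, $\mathcal C(t,L)$ is compact in $C^N(I^d)$.

Near a face of dimension $k\ge1$, the cube looks like the cone $\mathbb K_k=\mathbb R^k\times[0,\infty)^{d-k}$. Define $\lambda_k=\lambda_k(t)$ by
$$1/\lambda_k=\inf\{\|f\|^2_{L_2(\mathbb K_k)}:\ f(0)=1,\ |f|_{t,\mathbb K_k}\le1\}.\tag{2}$$
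For a function $f$ on a cone or on the cube, let $f_m(x_m)$ be its integral over all coordinates but the $m$-th. If $q$ is a probability density carried by each side of the domain, then
$$\Pi_qf(x)=f(x)-\sum_m f_m(x_m)\prod_{m'\ne m}q(x_{m'})+(d-1)\Big(\int f\Big)\prod_{m}q(x_m)$$
has zero one-dimensional margins.

**Lemma 2.1.**

(a) *We have $0<\lambda_k<\infty$. Let $\Omega$ be a product of $k$ lines and $d-k$ closed half-lines. If $|f|_{t,\Omega}\le l$ and $\|f\|_{L_2(\Omega)}\le s$, then*
$$\|f\|_\infty\le\omega_k(l,s):=l^{1-\theta}(\lambda_ks^2)^{\theta/2}.$$

(b) *For each $\eta>0$ there is a smooth $\varphi$ on $\mathbb K_k$, with compact support and zero margins, such that $|\varphi|_t\le1$, $\|\varphi\|_2^2\le1/\lambda_k$ and $\varphi(0)\ge1-\eta$.*

(c) *The map $t\mapsto\lambda_k(t)$ is lower semicontinuous at non-integer points.*

(d) *For $k\ge2$ we have $\lambda_{k-1}\ge2\lambda_k$, with equality exactly when $t\le1$. Hence $k\lambda_k$ is nonincreasing in $k$. If $t\le1$ and $V_d$ is the volume of the unit ball, then*
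$$\lambda_k=\frac{2^{d-k}(d+t)(d+2t)}{2t^2V_d}.$$

**Proof.** (a) The infimum in (2) is finite. By (1) it is positive, and it is attained by the Arzelà–Ascoli theorem and Fatou's lemma. Each point of $\Omega$ is the origin of a copy of $\mathbb K_k$ contained in $\Omega$, up to reflections and permutations of coordinates. So it suffices to bound $f(0)$. Apply (2) to $f(h\,\cdot)/f(0)$ with $lh^t=|f(0)|$. The case $l=0$ follows by letting $l\downarrow0$.

(b) A minimizer has bounded derivatives up to order $N$, by (1). Multiply it by a cutoff $\chi(\cdot/R)$ with values in $[0,1]$. This increases its seminorm by $O(R^{-\alpha})$. Next average its translates by vectors of $[0,\delta]^d$ with a smooth weight, which does not increase the seminorm. Then apply $\Pi_q$ with $q=q_0(\cdot/R')/R'$, where $q_0$ is a smooth density supported in $(0,1)$. As $R'\to\infty$, the correction tends to zero in $L_2$ and uniformly with all its derivatives, because $d\ge2$. Finally divide by a number slightly larger than one.

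(c) For $\varphi$ as in (b), the map $\alpha\mapsto|\varphi|_{N+\alpha}$ is finite and convex on $(0,1)$, hence continuous. Apply (a) to $\varphi$ with exponents $t'\to t$, and then let $\eta\to0$.

(d) Averaging a minimizer with its reflection gives a minimizer $f$ that is even in $x_k$. Its restriction to $\mathbb K_{k-1}$ shows that $\lambda_{k-1}\ge2\lambda_k$.

If $t>1$, then $\partial_kf(0)=0$. For small $s>0$, the restriction of $f(\cdot+se_k)$ has value $1+o(s)$ at the origin. Its squared norm is at most $1/(2\lambda_k)-bs$ for some $b>0$. By (a), the inequality is strict.

If $t\le1$, the function $(1-|x|^t)_+$ is admissible in (2), and it is at most $|f|$ for every admissible $f$. Integrating its square gives the formula. $\square$

For $\eta\ge0$ and $u\in I^d$, put
$$\gamma_{t,\eta}(u)=k\lambda_k(t),\quad\text{where } k=\max\big(1,\ \#\{m:\eta<u_m<1-\eta\}\big).$$
Below, $E\subset I^d$ is a closed box with nonempty interior, and $\|\cdot\|_E$ is the supremum norm on $E$. The local constant is
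$$\Gamma_{t,E}(c)=\sup_{u\in E}\{\gamma_{t,0}(u)\,c(u)\}^{\theta/2}.$$

We now construct the estimator. Let $U_1,U_2,\dots$ be independent with density $c$. Let $\hat U_i$ be the vector of ranks of the $i$-th observation among the first $n$, divided by $n$. These ranks do not depend on the margins.

Fix smooth functions $K_1,K_2,\dots$, with $K_i$ supported in $[-i,i]^d$. Choose them so that, for each integer $R\ge1$, those supported in $[-R,R]^d$ are dense in $L_2([-R,R]^d)$. At resolution level $j$, put
$$h=2^{-j},\qquad\Lambda=\log(1/h),\qquad a=\sqrt{2\Lambda/(nh^d)}.$$
For a point $z$ of the grid $h\mathbb Z^d\cap I^d$, define the residual
$$Z_c(K,z)=\frac1{ah^d}\Big\{\frac1n\sum_{i=1}^nK\Big(\frac{\hat U_i-z}h\Big)-\int_{I^d}K\Big(\frac{w-z}h\Big)c(w)\,dw\Big\}.$$

Fix an integer $M$, a number $\eta>0$ and a compact set $\Theta_0\subset(0,\infty)^2$ of pairs $(t,L)$. We assume that $t$ is either constant on $\Theta_0$ or never an integer. Let $t_*$ be its least value, and put
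$$j_n(t)=\lceil(2t+d)^{-1}\log_2(n/\log n)\rceil.$$
A *candidate* is a triple $(c,t,L)$ with $(t,L)\in\Theta_0$ and $c\in\mathcal C(t,L)$. Let $T_zc$ be the Taylor polynomial of degree $N$ at $z$. The *window* and the *shape* of the candidate at $z$ are
$$\Omega_z=\{x\in[-M,M]^d:z+hx\in I^d\},\qquad s_z(x)=h^{-t}(c-T_zc)(z+hx),\quad x\in\Omega_z.$$
There are finitely many possible windows. The shapes are bounded and equicontinuous, uniformly over candidates and levels. We can therefore partition the grid into at most $C(\Theta_0,M)\,j$ sets, called *types*, so that points $z,z'$ of the same type satisfy
$$\Omega_z=\Omega_{z'},\qquad|c(z)-c(z')|\le1/j,\qquad\|s_z-s_{z'}\|_\infty\le1/M.\tag{3}$$
Fix one such partition for each candidate and level. It does not depend on the data. For a type $A$ with window $\Omega_A$, put
$$\rho(A)=\Big(\max_Ac\cdot\frac{\log|A|}{\Lambda}\Big)^{1/2}.$$
The candidate is *compatible* with the data if
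$$\Big|\max_{z\in A}Z_c(K,z)-\rho(A)\|K\|_{L_2(\Omega_A)}\Big|\le\frac1M\tag{4}$$
for all levels $j_n(t)\le j\le j_n(t_*)$, all types $A$ and all $K\in\{\pm K_1,\dots,\pm K_M\}$. It is essential that (4) is two-sided.

Give each candidate the radius
$$r(u)=\psi_n(t,L)\big[\{\gamma_{t,\eta}(u)c(u)\}^{\theta/2}+\eta\big].$$
The estimator is
$$\bar c_n(u)=\sup\{c(u)-r(u):\ (c,t,L)\text{ is compatible}\},\tag{5}$$
with $\bar c_n=1$ if no candidate is compatible. It is a function of the ranks, which take finitely many values.

## 3. Asymptotic behaviour of the estimator

We consider a set $\Theta$ of pairs $(t,L)$ satisfying one of the following hypotheses.

- **(H.1)** $\Theta$ is a single pair, with $t>0$ arbitrary.
- **(H.2)** $\Theta=\{t\}\times(0,\infty)$, with $t\ge d/2$.
- **(H.3)** $\Theta=\{t\ge d/2:\ t\notin\mathbb N\}\times(0,\infty)$.

**Proposition 3.1.** *Given $\Theta_0$ and $M$, there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and the true density is that of a candidate $(c,t,L)$, then this candidate is compatible with probability at least $1-n^{-\delta}$.*

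**Proof.** See Appendix B. $\square$

Call a sequence of estimators *sharp* on $\mathcal C(t,L)$ if, for every box $E$ and every $\varepsilon>0$,
$$\sup_{c\in\mathcal C(t,L)}\mathbb P_c\big\{\|\hat c_n-c\|_E>(\Gamma_{t,E}(c)+\varepsilon)\psi_n(t,L)\big\}\longrightarrow0.$$
Call it *strongly sharp* if this remains true when the event is replaced by its union over all sample sizes $n'\ge n$. The following is our principal result.

**Theorem 3.2.** *Under (H.1), (H.2) or (H.3), there is a sequence of rank-based estimators, depending only on $\Theta$ and $d$, that is strongly sharp on $\mathcal C(t,L)$ for every $(t,L)\in\Theta$. In particular, for every such pair, every $c\in\mathcal C(t,L)$ and every box $E$,*
$$\limsup_{n\to\infty}\frac{\|\hat c_n-c\|_E}{\psi_n(t,L)}\le\Gamma_{t,E}(c)\qquad a.s.$$

The proof rests on a deterministic comparison.

**Lemma 3.3.** *Let $\Theta$ satisfy one of the hypotheses, let $\Theta_0\subset\Theta$ be compact, and let $\eta>0$. There are $M$ and $n_0$ such that, for $n\ge n_0$, any two candidates compatible with the same data satisfy*
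$$|c_1(u)-c_2(u)|\le r_1(u)+r_2(u)\qquad\text{for all }u\in I^d.\tag{6}$$

**Proof.** Suppose not. Then there is a sequence of counterexamples, consisting of data, candidates $(c_i,t_i,L_i)$ and points $u$, along which $M\to\infty$ and $n\to\infty$. We pass to subsequences freely.

*Step 1: rescaling.* Let $\tau=\min(t_1,t_2)\to t$. From now on $N$, $\theta$ and $\lambda_k$ refer to this limit. We work at level $j_n(\tau)$, where both candidates satisfy (4) and $a\asymp h^\tau$. We may assume that
$$L_ih^{t_i}/a\to l_i\in[0,\infty).$$
At least one limit is positive. Relabel so that $l_1\le l_2$. If $l_i>0$, then $t_i-\tau\to0$, and the definitions of $a$ and $\psi_n$ give
$$\psi_n(t_i,L_i)/a\to l_i^{1-\theta}.\tag{7}$$

For each fixed $R$, uniformly over grid points $z'$,
$$|c_i(z'+h\,\cdot)/a|_{\tau,\ \Omega_{z'}\cap[-R,R]^d}\le l_i+o(1).\tag{8}$$
Indeed, if $t_i-\tau\to0$, the two exponents eventually have the same $N$. The left side is then at most $(2R\sqrt d)^{t_i-\tau}L_ih^{t_i}/a$. Otherwise (H.3) holds, and $c_i$ is bounded in the Hölder norm of some order $t'\in(t,N+1)$. The left side is then $O(h^{t'}/a)=o(1)$.

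Let $z$ be a grid point nearest to $u$. The sets $(I^d-z)/h$ are boxes with integer vertices. We may assume that, on every bounded set, they eventually coincide with a product $\Omega$ of $k$ lines and $d-k$ half-lines, where $0\le k\le d$. We may also assume that $(u-z)/h\to x_0\in\Omega$ and $c_2(z)\to\bar c$. Put $\sigma=\sqrt{k\bar c}$.

Eventually at most $(1+1/h)^k$ grid points have the same window as $z$. Let $A$ be the type of $z$ for the second candidate. We may thus assume that $\rho(A)\to\rho\in[0,\sigma]$. Norms and inner products below are those of $L_2(\Omega)$.

*Step 2: limits of the difference.* Take any sequence $z'\in A$, and put $D_{z'}=(c_2-c_1)(z'+h\,\cdot)/a$. For each fixed $K=\pm K_i$, eventually
$$\langle K,D_{z'}\rangle=Z_{c_1}(K,z')-Z_{c_2}(K,z').\tag{9}$$
The right side is bounded, by (4). By (8), $D_{z'}$ is a polynomial of degree at most $N$ plus a locally bounded remainder. Finitely many $K_i$ separate these polynomials on $\Omega$, so the polynomial is bounded too. Hence $(D_{z'})$ is precompact in $C^N$ on bounded sets.

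In particular $c_1(z')\to\bar c$. The type of $z'$ for the first candidate also has at most $(1+1/h)^k$ points. So (4) gives
$$|Z_{c_1}(K,z')|\le\sigma\|K\|+o(1),\qquad|Z_{c_2}(K,z')|\le\rho\|K\|+o(1).\tag{10}$$
By (9) and the local density of the $K_i$, every limit point $D'$ of $(D_{z'})$ satisfies
$$\|D'\|\le\sigma+\rho.\tag{11}$$

Consider the rescaled shapes $(h^{t_2}/a)s_z$ of the second candidate. We may assume that they converge locally to a function $f$ with $|f|_t\le l_2$. By (3), the rescaled shapes at every sequence $z'\in A$ have the same limit $f$. Together with (8), this shows that every $D'$ belongs to
$$\mathcal S=\{f-g:\ |g|_{t,\Omega}\le l_1\}\cap L_2(\Omega).$$
We may assume that $D_z\to D$. If $k=0$, then $D=0$ by (11). But (7) gives $\liminf r_2(u)/a>0$, which contradicts the failure of (6). So let $k\ge1$.

*Step 3: a frequent shape is close to the smaller ball.* The set $\mathcal S$ is nonempty and convex. It is closed in $L_2(\Omega)$, by (1) and the Arzelà–Ascoli theorem. Let $e$ be its element of least norm. Then $\|e\|^2\le\langle e,D'\rangle$ for all $D'\in\mathcal S$.

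Fix $K=K_i$, and choose $z'\in A$ to maximize $Z_{c_2}(K,\cdot)$. By the lower half of (4), this maximum is at least $\rho\|K\|-o(1)$. By (9) and (10), a limit point $D'$ of $(D_{z'})$ satisfies $\langle K,D'\rangle\le(\sigma-\rho)\|K\|$. With (11), we get
$$\|e\|^2\le(\sigma-\rho)\|K\|+2\sigma\|K-e\|.$$
Letting $K$ approach $e$ yields
$$\|e\|\le\sigma-\rho.\tag{12}$$

*Step 4: Clarkson's inequality.* Put $w_i=\omega_k(l_i,\sigma)$ and $w_\pm=\omega_k(l_1+l_2,\sigma\pm\rho)$. Both $D$ and $e$ have seminorm at most $l_1+l_2$. The function $D-e$ has seminorm at most $2l_1$ and norm at most $2\sigma$. Lemma 2.1(a), (11) and (12) therefore give
$$|D(x_0)|\le\min(w_+,\ w_-+2w_1).$$
We claim that this minimum is at most $w_1+w_2$. Under (H.1) we have $l_1=l_2$, so $w_+\le\omega_k(2l_1,2\sigma)=w_1+w_2$.

Under (H.2) or (H.3), put $p=1/\theta$ and $p'=1/(1-\theta)$. Since $t\ge d/2$, we have $1<p\le2$. Now $\omega_k(l,s)^p$ is linear in $s$, and $\omega_k(l,s)^{p'}$ is linear in $l$. Hence
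$$w_+^p+w_-^p=2\,\omega_k(l_1+l_2,\sigma)^p=2\big(w_1^{p'}+w_2^{p'}\big)^{p/p'}\le(w_2+w_1)^p+(w_2-w_1)^p,$$
where the inequality is (A.4). So $w_+\le w_2+w_1$ or $w_-\le w_2-w_1$. This proves the claim.

Eventually at most $k$ coordinates of $u$ lie in $(\eta,1-\eta)$. By (7) and Lemma 2.1(c),(d),
$$\liminf\frac{r_1(u)+r_2(u)}a\ge w_1+w_2+\eta\,l_2^{1-\theta}.$$
On the other hand, $|c_1(u)-c_2(u)|/a\to|D(x_0)|\le w_1+w_2$. This contradicts the failure of (6). $\square$

**Proof of Theorem 3.2.** Take $M$ and $n$ as in Lemma 3.3. By (5) and (6), every compatible candidate satisfies $|\bar c_n-c|\le r$ on $I^d$.

Write $\Theta$ as an increasing union of compact sets $\Theta_m$. Apply the construction with $\Theta_0=\Theta_m$ and $\eta=1/m$. Let $m=m(n)\to\infty$ so slowly that Lemma 3.3 applies and that the failure probability in Proposition 3.1 is at most $(\log n)^{-3}$.

Fix $(t,L)\in\Theta$ and $E$. Given $u\in E$, round to $0$ or $1$ each coordinate that lies within $\eta$ of these values. For small $\eta$, the resulting point $u'$ belongs to $E$, and $\gamma_{t,\eta}(u)=\gamma_{t,0}(u')$. The class $\mathcal C(t,L)$ is equicontinuous. So for large $n$, uniformly over this class,
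$$\|\bar c_n-c\|_E\le(\Gamma_{t,E}(c)+o(1))\,\psi_n(t,L)$$
with probability at least $1-(\log n)^{-3}$.

Finally let $n_i=\lceil e^{\sqrt i}\rceil$, and set $\hat c_n=\bar c_{n_i}$ for $n_i\le n<n_{i+1}$. This is still a function of the ranks. Since $n_{i+1}/n_i\to1$ and $\sum_i(\log n_i)^{-3}<\infty$, the theorem follows. $\square$

The constants in Theorem 3.2 cannot be improved, even with known margins and even along a subsequence.

**Theorem 3.4.** *Let $t,L,\varepsilon>0$, let $c_0\in\mathcal C(t,L)$, and let $E$ be a box. There is a probability measure $\pi$ on $\{c\in\mathcal C(t,L):\|c-c_0\|_\infty\le\varepsilon\}$ such that, for every sequence of estimators $\tilde c_n$ based on $U_1,\dots,U_n$,*
$$\sum_n\int\mathbb P_c\big\{\|\tilde c_n-c\|_E<(\Gamma_{t,E}(c_0)-\varepsilon)\psi_n(t,L)\big\}\,\pi(dc)<\infty.$$
*Hence, for $\pi$-almost every $c$, we have $\liminf_n\|\tilde c_n-c\|_E/\psi_n(t,L)\ge\Gamma_{t,E}(c_0)-\varepsilon$ almost surely.*

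**Proof.** See Appendix C. $\square$

**Corollary 3.5.** *Let $t,L>0$ and $B=\max\{\|c\|_\infty:c\in\mathcal C(t,L)\}$. Whether or not the margins are known,*
$$\inf_{\tilde c_n}\sup_{c\in\mathcal C(t,L)}\mathbb P_c\{\|\tilde c_n-c\|_{I^d}>x\,\psi_n(t,L)\}\longrightarrow\begin{cases}1,&x<(\lambda_1B)^{\theta/2},\\0,&x>(\lambda_1B)^{\theta/2}.\end{cases}$$
*For the loss on $[\delta,1-\delta]^d$, the corresponding threshold tends to $(d\lambda_dB)^{\theta/2}$ as $\delta\to0$.*

**Proof.** By Theorems 3.2 and 3.4, the threshold on a box $E$ is $\sup_c\Gamma_{t,E}(c)$. This gives the last assertion. For the first, it suffices to show that the value $B$ can be reached at a vertex.

Suppose that $c(y)=B$. Then
$$y_1\,c\big(y_1(1-u_1),u_2,\dots,u_d\big)+(1-y_1)\,c\big(y_1+(1-y_1)u_1,u_2,\dots,u_d\big)$$
is a copula density. Its seminorm is at most $L$, because both substitutions are contractions. It equals $B$ at $(0,y_2,\dots,y_d)$. Repeat this in each coordinate. $\square$

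Some lower bound on $t$ is needed in (H.2) and (H.3).

**Theorem 3.6.** *For each $d\ge2$ there is $t_0>0$ with the following property. If $0<t<t_0$ and $L>0$, then no sequence of estimators is sharp on both $\mathcal C(t,L)$ and $\mathcal C(t,L/100)$, even with known margins.*

**Proof.** See Appendix C. $\square$

**Remark 1.** By Corollary 3.5, extending a given accuracy from large interior boxes to the closed cube multiplies the sample size asymptotically by $\lambda_1/(d\lambda_d)$. By Lemma 2.1(d), this factor equals $2^{d-1}/d$ for $t\le1$ and is strictly larger for $t>1$. No boundary correction can avoid it.

**Remark 2.** Theorems 3.2 and 3.4 and Corollary 3.5 also hold for every $d\ge1$ when the $U_i$ are observed and $\mathcal C(t,L)$ is replaced by the set of all probability densities with $|c|_{t,I^d}\le L$. Three changes are needed.

- Use $U_i$ in place of $\hat U_i$, and omit the first step of Appendix B.
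- Round the sums in $Z_c$ toward zero to integers. This changes $Z_c$ by $o(1)$, preserves (9), and makes (5) measurable.
- When $d=1$, use $f-(\int f)q$ in place of $\Pi_qf$.

Thus the constant of Korostelev and Nussbaum [18] is attained adaptively, in probability and almost surely, over all $L$ and all non-integer $t\ge1/2$.

**Remark 3.** Theorem 3.2 makes no claim about moments of the loss, so it does not conflict with [19, 22, 3]. Integers are excluded from (H.3) because (8) can fail there. We do not know whether sharp adaptation to $L$ is possible for $t_0\le t<d/2$.

## Appendix A: Useful results

Write $\ell=(\log n)/n$. Let $P$ be the law of $U_1$ and $P_n$ the empirical measure.

**(A.1) Relative Vapnik–Chervonenkis inequality** [4, Theorem 5.1]. With probability at least $1-n^{-2}$, all products of intervals $Q$ satisfy
$$|P_n(Q)-P(Q)|\le C_d\big(\sqrt{P(Q)\ell}+\ell\big).$$

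**(A.2) Gärtner–Ellis theorem** [7, Theorem 2.3.6]. Suppose that $\Lambda_n\to\infty$ and that $\Lambda_n^{-1}\log\mathbb E e^{2s\Lambda_nY_n}\to s^2v$ for all real $s$, where $v>0$. Then $\Lambda_n^{-1}\log\mathbb P(Y_n>y)\to-y^2/v$ for every $y>0$.

**(A.3) Poissonization.** A Poisson variable of mean $n$ equals $n$ with probability at least $1/(3\sqrt n)$. So the probability of an event for a sample of size $n$ is at most $3\sqrt n$ times its probability for a sample of Poisson size.

**(A.4) Clarkson's inequality** [5]. If $1<p\le2$ and $1/p+1/p'=1$, then
$$|x+y|^{p'}+|x-y|^{p'}\le2(|x|^p+|y|^p)^{p'/p}.$$
We use it with $x=w_2+w_1$ and $y=w_2-w_1$.

## Appendix B: Proof of Proposition 3.1

Constants depend only on $\Theta_0$, $M$ and $d$, and all estimates are uniform over candidates and levels. At the levels considered,
$$\Lambda\asymp\log n,\qquad \ell=o(h^d),\qquad\sqrt\ell=o(h),\qquad ah^d\asymp\sqrt{h^d\ell},\qquad a\ge C^{-1}\ell^{t/(2t+d)}.$$
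Let $\tilde Z$ be the residual $Z_c$ computed from the $U_i$ instead of the $\hat U_i$.

### Effect of the ranks

We show that $Z_c-\tilde Z=o(1)$ on the event in (A.1). Almost surely $\hat U_i=G(U_i)$, where $G$ applies the marginal empirical distribution functions coordinatewise. By (A.1), $\sup_w|G(w)-w|\le C\sqrt\ell$.

Fix $z$. Put $\Delta_m=G_m(z_m)-z_m$ if $z_m$ is farther than $(M+1)h$ from $\{0,1\}$, and $\Delta_m=0$ otherwise. Let $Q=\{w\in I^d:|w-z|_\infty\le(M+1)h\}$. Applying (A.1) to $Q$ and to strips of width $O(h)$ gives
$$P_n(Q)\le Ch^d,\qquad|G(w)-w-\Delta|\le C\sqrt{h\ell}\quad(w\in Q).$$
Only observations in $Q$ contribute to the sums. So replacing $G(U_i)$ by $U_i+\Delta$ changes the residual by at most $C\sqrt{\ell/h}/a=O(h^{(d-1)/2})$.

It remains to show that $P_n\zeta=o(ah^d)$, where
$$\zeta(w)=K\big((w+\Delta-z)/h\big)-K\big((w-z)/h\big).$$
Integrating its mixed derivative writes $\zeta$ as a signed mixture of indicators of boxes contained in $Q$. The total weight is $\|\partial_1\cdots\partial_d\zeta\|_1\le C|\Delta|/h=o(1)$. Thus (A.1) gives $(P_n-P)\zeta=o(\sqrt{h^d\ell})$.

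Since $\Delta$ vanishes in the coordinates that are near the boundary,
$$P\zeta=\int_{I^d}K\big((w-z)/h\big)\{c(w-\Delta)-c(w)\}\,dw=O\big(h^d\ell^{\min(t,1)/2}\big).$$
This is $o(ah^d)$, because $t/(2t+d)<\min(t,1)/2$.

### Upper bound

Fix a level, a type $A$ and a function $K$. Put
$$v=\max_Ac\cdot\|K\|^2_{L_2(\Omega_A)},\qquad b=\frac{\log|A|}\Lambda,\qquad\varepsilon=\frac1{6M}.$$
Both $v$ and $b$ are bounded, and the centring in (4) equals $\sqrt{vb}$. For a sample of Poisson size, $z\in A$ and bounded $s$,
$$\log\mathbb E e^{2s\Lambda\tilde Z(K,z)}=nh^d\int_{\Omega_A}\big(e^{saK(x)}-1-saK(x)\big)c(z+hx)\,dx=\Lambda\{s^2v+o(1)\}.\tag{13}$$
For a sample of size $n$ the left side is no larger, since $1+x\le e^x$. Hence, for $s>0$,
$$\mathbb P\big\{\max_A\tilde Z>\sqrt{vb}+\varepsilon\big\}\le\exp\Big(\Lambda\big\{(\sqrt b-s\sqrt v)^2-2s\varepsilon+o(1)\big\}\Big).$$
For each $(v,b)$, some $s>0$ makes $(\sqrt b-s\sqrt v)^2-2s\varepsilon$ negative. By compactness, the probability is at most $n^{-\delta_1}$ for a fixed $\delta_1>0$.

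### Lower bound

If $\sqrt{vb}<2\varepsilon$, the upper bound for $-K$ gives $\max_A\tilde Z\ge\sqrt{vb}-5\varepsilon$.

Otherwise $v$ is bounded away from zero. Put $y=\sqrt{vb}-\varepsilon$, so that $b-y^2/v\ge3\varepsilon^2/v$. For a sample of Poisson size, (13) and (A.2) give
$$\mathbb P\{\tilde Z(K,z)>y\}\ge e^{-\Lambda(y^2/v+o(1))}.$$
This is uniform, as one sees by passing to subsequences along which $v$ and $y$ converge.

The set $A$ contains at least $e^{b\Lambda}/(2M+1)^d$ points whose sets $z+h\Omega_A$ are disjoint. Their residuals are independent. The probability that none exceeds $y$ is therefore at most $\exp(-n^{\delta_2})$, for a fixed $\delta_2>0$. By (A.3), returning to a sample of size $n$ costs a factor $3\sqrt n$.

There are $O(\log^2n)$ choices of level, type and function. A union bound completes the proof. $\square$

## Appendix C: Proofs of Theorems 3.4 and 3.6

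Consider $W$ disjoint subsets of the cube, called *sites*. They carry independent random labels from a finite set containing $+$ and $-$. These two labels have probabilities $\pi_+$ and $\pi_-$. The density of the observations is fixed outside the sites, and on each site it is determined by the label.

**Lemma C.1.** *Suppose that on each site the labels $\pm$ give densities $c_*+f_\pm$, with $c_*>0$ and, uniformly over sites,*
$$\int f_\pm=0,\qquad\|f_\pm/c_*\|_\infty\to0,\qquad n\int f_\pm^2/c_*\le J_\pm=O(\log n).$$
*Let a rule assign a sign to every site from $n$ observations. The probability that it is correct at all sites labelled $+$ or $-$ is at most*
$$3\sqrt n\,\exp\Big(-n^{-o(1)}\,W\min_\pm\pi_\pm e^{-J_\pm/2}\Big).$$

**Proof.** By (A.3), we may take a sample of Poisson size. The sites are then independent, and the labels are independent given the data. Let $Q_\pm$ be the laws of the process on a site under the labels $\pm$. The probability of success is at most the product over sites of
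$$1-\int\min(\pi_+\,dQ_+,\ \pi_-\,dQ_-).$$
Let $Q_*$ be the law with intensity $nc_*$. Under $Q_*$, the variable $\log(dQ_\pm/dQ_*)=\sum_i\log(1+f_\pm/c_*)(U_i)$ has mean at least $-J_\pm/2-o(\log n)$ and variance $O(\log n)$. By Chebyshev's inequality, with probability at least $1/2$ both variables exceed their respective bounds $-J_\pm/2-o(\log n)$. This bounds the integral from below as required. $\square$

### Proof of Theorem 3.4

Let $\eta>0$ be small and put $L'=(1-\eta)L$. Replacing $c_0$ by $(1-\eta)c_0+\eta$, we may assume that $c_0\ge\eta$ and $|c_0|_t\le L'$. Choose a face $F$ of dimension $k\ge1$, possibly the whole cube, and a point $u_0$ in the relative interior of $F\cap E$, such that
$$\{k\lambda_kc_0(u_0)\}^{\theta/2}\ge\Gamma_{t,E}(c_0)-\eta.$$

*Flattening $c_0$ near $u_0$.* Put $g=c_0-T_{u_0}c_0$, and translate so that $u_0=0$. Then $|\partial^\nu g(u)|\le C|u|^{t-|\nu|}$ for $|\nu|\le N$. Let $\chi_0$ be smooth, with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\delta>0$, put
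$$\chi(u)=\chi_0(\log|u|/\log\delta),\qquad\beta=1/\log(1/\delta).$$
Thus $\chi=0$ for $|u|\le\delta^2$ and $\chi=1$ for $|u|\ge\delta$. Also $|\partial^\nu\chi(u)|\le C\beta|u|^{-|\nu|}$ for $\nu\ne0$.

Let $|\nu|=N$. The function $\partial^\nu(\chi g)-\chi\,\partial^\nu g$ is $O(\beta|u|^\alpha)$, and its gradient is $O(\beta|u|^{\alpha-1})$. So its $\alpha$-Hölder seminorm is $O(\beta)$. For $|u|\le|w|$ we also have
$$|\partial^\nu g(u)|\,|\chi(u)-\chi(w)|\le C\beta|u|^\alpha\log\big(1+|u-w|/|u|\big)\le C\beta|u-w|^\alpha.$$
It follows that $|\chi g|_t\le L'+O(\beta)$.

Now apply $\Pi_q$ on the cube, with $q$ uniform, and set
$$c_1=c_0+\Pi_q\big((\chi-1)g\big)=T_{u_0}c_0+\chi g+g_1.$$
Since $(\chi-1)g$ is supported in a ball of radius $\delta$, we have $\|g_1\|_\infty+|g_1|_t\to0$ as $\delta\to0$. So $c_1$ is a positive copula density for small $\delta$, and it is uniformly close to $c_0$.

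*Adding bumps at all scales.* Take $\varphi$ from Lemma 2.1(b), oriented to match $F$. With $n_i=\lceil e^{\sqrt i}\rceil$, define $h_i$ by
$$\frac{n_iL'^2h_i^{2t+d}}{\lambda_k}=(1-\eta)\,\frac{2k\,c_0(u_0)\log n_i}{2t+d}.$$
For each $i\ge i_0$, place $W_i=h_i^{-k+o(1)}$ bumps $L'h_i^t\varphi((\cdot-z)/h_i)$, with centres $z\in F\cap E$ and supports within $\delta^2/2$ of $u_0$. Require any two supports, of scales $h_i$ and $h_{i'}$, to be at distance at least $R\max(h_i,h_{i'})$, where $R$ is a large constant. To arrange this, reserve for scale $i$ the slice of $F$ on which one free coordinate of $u-u_0$ lies in the middle third of $(1/(i+1),1/i)$.

Let $S$ be the sum of all the bumps with independent fair signs. The derivatives of order $N$ of a bump are $O(h_i^\alpha)$. For large $R$, the separation therefore gives $|S|_t\le L'$. Similarly,
$$|\chi g+S|_t\le L'+O(\beta)+O\big((h_{i_0}/\delta^2)^\alpha\big).$$
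Choose $\delta$ small and then $i_0$ large. Then $c=c_1+S$ belongs to $\mathcal C(t,L)$ and is uniformly close to $c_0$. We may also assume that $c_1\ge(1-\eta/2)c_0(u_0)$ on the bumps. Let $\pi$ be the law of $c$.

*Recovering the signs.* Let $n_{i-1}<n\le n_i$. If $\|\tilde c_n-c\|_E<L'h_i^t\varphi(0)$, then the signs of $\tilde c_n(z)-c_1(z)$ recover all the signs at scale $i$. Condition on the other scales, and apply Lemma C.1 with $n_i$ observations, $c_*=c_1$ and
$$J_\pm/2=(1-\eta/2)\,\frac{k\log n_i}{2t+d}.$$
Since $W_i=n_i^{k/(2t+d)+o(1)}$, the probability of recovery is at most $3\sqrt{n_i}\exp(-n_i^{\delta_3})$ for some $\delta_3>0$. This is summable over $n$. Finally,
$$\liminf_n\frac{L'h_i^t\varphi(0)}{\psi_n(t,L)}\ge(1-\eta)^2\{k\lambda_kc_0(u_0)\}^{\theta/2}.$$
Taking $\eta$ small enough proves the theorem. $\square$

### Proof of Theorem 3.6

Let $t<1$ and $l=1/100$. Put
$$\phi(x)=(1-|x|^t)_+,\qquad\phi^\flat=\min(\phi,l/2),\qquad r_0=(1-l/2)^{1/t}.$$
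The function $(1-y^t)/(1-y)^t$ decreases on $(0,1)$, so $|\phi^\flat|_t\le(l/2)/(1-r_0)^t$. By scaling, $\|\phi-\phi^\flat\|_2=(1-l/2)^{1/\theta}\|\phi\|_2$. Hence, for all small $t$,
$$|\phi^\flat|_t\le l,\qquad\|\phi-\phi^\flat\|_2\le\|\phi\|_2/10,\qquad(1+l)\,1.1^\theta>1+l^{1-\theta}.\tag{14}$$
For the last inequality, compare the derivatives at $\theta=0$.

Take $E=[1/4,3/4]^d$ and $\Psi=(d\lambda_d)^{\theta/2}\psi_n(t,L)$. Define $h$ by $Lh^t=1.1^\theta\Psi$. Place $W\asymp h^{-d}$ sites in $E$, separated by a large multiple of $h$. Then
$$nL^2h^{2t+d}\|\phi\|_2^2\sim2(1.1)^2\log W.$$
At the site centred at $z$, add to the density $1$ a bump $Lh^tf((\cdot-z)/h)$, where $f$ is one of the profiles $-l\phi$, $\phi^\flat$ and $\phi$.

To keep the margins uniform, first apply $\Pi_q$ to the profiles, with $q$ widely spread as in Lemma 2.1(b), and multiply them by a number slightly below one. This preserves the seminorm bounds $l$, $l$ and $1$. It changes their values at $0$ and their $L_2$ distances arbitrarily little. The comparisons below have room to spare, so we suppress this modification in the notation.

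Under a first prior, each site independently receives $-l\phi$ (label $-$) or $\phi^\flat$, with equal probabilities. The density then lies in $\mathcal C(t,lL)$. Under a second prior, each $\phi^\flat$ is further changed into $\phi$ (label $+$), independently with probability $2W^{-3/4}$. The density then lies in $\mathcal C(t,L)$.

Condition on the set of negative sites, and let $c$ be the density under the first prior. Let $\zeta$ be the change of density at one modified site. By (14), $J=n\int\zeta^2/c\le\frac14\log W$. Let $T$ count the sites modified in both of two independent draws. The chi-square divergence between the two laws of the sample satisfies
$$1+\chi^2=\mathbb E(1+TJ/n)^n\le\mathbb Ee^{TJ}\le\exp\big(4W^{-1/2}e^J\big)\to1.$$
So the joint laws of the sample and the set of negative sites merge in total variation.

Suppose that $\tilde c_n$ is sharp on both balls. Under the first prior, with probability tending to one,
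$$\tilde c_n(z)-1\le\big(l^{1-\theta}-l\,1.1^\theta+o(1)\big)\Psi\quad\text{at all negative sites.}$$
The same therefore holds under the second prior. Under that prior we also have, with probability tending to one,
$$\tilde c_n(z)-1\ge\big(1.1^\theta-1-o(1)\big)\Psi\quad\text{at all positive sites.}$$
By (14), thresholding $\tilde c_n$ separates all positive sites from all negative ones, with probability tending to one.

Now apply Lemma C.1, with $c_*$ given by the profile $\frac23\phi-\frac13l\phi$. The two profiles differ by $1.01\,\phi$, so we may take
$$J_-/2=0.56\log W,\qquad J_+/2=0.14\log W.$$
Here $\pi_-=1/2$ and $\pi_+=W^{-3/4}$. The probability of separation is thus at most $3\sqrt n\exp(-W^{0.1})$, which tends to zero. This is a contradiction. $\square$

## References

1. F. Autin, E. Le Pennec, K. Tribouley. Thresholding methods to estimate copula density. *J. Multivariate Anal.* 101 (2010).
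2. K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* 10 (2004).
3. K. Bertin. Sharp adaptive estimation in sup-norm for d-dimensional Hölder classes. *Math. Methods Statist.* 14 (2005).
4. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).
5. J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40 (1936).
6. P. Deheuvels, D. M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* 20 (1992).
7. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
8. D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99 (1994).
9. L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29 (2001).
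10. S. Efromovich, M. Pinsker. Learning algorithm for nonparametric filtering. *Autom. Remote Control* 45 (1984).
11. G. Geenens, A. Charpentier, D. Paindaveine. Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli* 23 (2017).
12. C. Genest, E. Masiello, K. Tribouley. Estimating copula densities through wavelets. *Insurance Math. Econom.* 44 (2009).
13. I. Gijbels, J. Mielniczuk. Estimating the density of a copula function. *Comm. Statist. Theory Methods* 19 (1990).
14. E. Giné, R. Nickl. Uniform limit theorems for wavelet density estimators. *Ann. Probab.* 37 (2009).
15. E. Giné, R. Nickl. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* 16 (2010).
16. A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6 (1997).
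17. A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38 (1993).
18. A. Korostelev, M. Nussbaum. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* 5 (1999).
19. O. V. Lepski. On problems of adaptive estimation in white Gaussian noise. *Adv. Soviet Math.* 12 (1992).
20. G. Maillard. A model-based approach to density estimation in sup-norm. arXiv:2506.20239 (2025).
21. C. T. Seck, S. Mamane. Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density. arXiv preprint (2023).
22. A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26 (1998).
23. D. Varron. Some asymptotic results on density estimators by wavelet projections. arXiv:1201.5520.
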